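\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lth}{\le_{\theta}}
\newcommand{\cl}[1]{[#1]\theta}
\newcommand{\up}{{\uparrow}}

\title{Factorizing by Intervals:\\ Short Proofs of Two Crown Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koyda and Stumme showed that imploding pairwise disjoint intervals of a
finite lattice gives an ordered set if and only if no Penrose crown can be
formed from these intervals. They also showed that imploding a single
interval gives a lattice if and only if the interval is pure. We give short
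proofs of both criteria, starting from the definitions. The first follows
from one rule for bypassing a singleton class. For the second, we write the
common upper bounds of a critical pair as a union of two principal filters.
This settles both implications at once and yields a formula for suprema.
Neither proof needs the lattice to be finite, and the first is valid in every
ordered set.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

To implode an interval of a lattice $L$ is to treat all of its elements as
one. If this is done to pairwise disjoint intervals $S_1,\dots,S_k$ and
nothing else is identified, the factor set $L/\theta$ inherits a relation
$\lth$ from $L$. This relation may fail to be an order, and when it is an
order, suprema may be missing. For finite $L$, Koyda and Stumme~\cite{KS}
traced both failures to cyclic arrangements of disjoint intervals, which they
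named \emph{Penrose crowns}:

\begin{itemize}
\item[(A)] $(L/\theta,\lth)$ is an ordered set if and only if no Penrose crown
consists of intervals among $S_1,\dots,S_k$ \cite[Theorem~5.15]{KS}.
\item[(B)] For $k=1$, $(L/\theta,\lth)$ is a lattice if and only if $S_1$ is
\emph{pure}, that is, belongs to no Penrose crown of order $3$ in $L$
\cite[Lemma~5.25]{KS}.
\end{itemize}

Statement (A) is the theorem of that paper, and (B) is the result on which its
lattice factorization rests. We therefore prove both: (A) for arbitrary
ordered sets and (B) for arbitrary lattices. No result from~\cite{KS} or
elsewhere is assumed.

Section~\ref{sec:foundations} fixes the terminology, and
Section~\ref{sec:related} describes the earlier proofs and the ideas taken
from them. Section~\ref{sec:main} contains our proofs.
Section~\ref{sec:discussion} explains what has become simpler.

\section{Foundations}
\label{sec:foundations}

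Let $(L,\le)$ be an ordered set. The \emph{principal filter} of $c\in L$ is
$\up c=\{z\in L\mid c\le z\}$. An \emph{interval} is a set
$X=[X_\bot,X_\top]=\{z\in L\mid X_\bot\le z\le X_\top\}$ with
$X_\bot\le X_\top$. We put
\[
X^{\downarrow}=\{z\in L\setminus X\mid z\le X_\top\},\qquad
X^{\uparrow}=\{z\in L\setminus X\mid X_\bot\le z\}.
\]
The notions in the next two definitions are due to Koyda and
Stumme~\cite[Section~5]{KS}.

\begin{definition}
\label{def:relation}
Fix pairwise disjoint intervals $S_1,\dots,S_k$ of $L$, called the
\emph{selected} intervals. The \emph{interval relation}
$\theta=\theta_{S_1,\dots,S_k}$ is the equivalence relation whose classes are
the selected intervals and the singletons of all remaining elements. The class
of $x$ is written $\cl{x}$. For classes $X$ and $Y$, put $X\lth Y$ if
$X_\bot\le Y_\top$, or if there are selected intervals $T_1,\dots,T_l$ with
$l\ge1$ and
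\[
X_\bot\in T_1^{\downarrow},\qquad
(T_j)_\bot\in T_{j+1}^{\downarrow}\quad(1\le j<l),\qquad
Y_\top\in T_l^{\uparrow}.
\]
The relation $\theta$ is \emph{order-preserving} if $(L/\theta,\lth)$ is an
ordered set, and \emph{lattice-generating} if $(L/\theta,\lth)$ is a lattice.
\end{definition}

\begin{definition}
\label{def:crown}
Pairwise disjoint intervals $T_1,\dots,T_l$ with $l\ge2$ form a \emph{Penrose
crown of order $l$} if $(T_j)_\bot\in T_{j+1}^{\downarrow}$ for all $j$, with
indices read modulo $l$. An interval of a lattice is \emph{nested} if it
belongs to a Penrose crown of order $3$, and \emph{pure} otherwise.
\end{definition}

\section{Related Work}
\label{sec:related}

That cycles are the obstruction to ordering a factor set is classical. The
equivalence relations in question were studied by Sturm~\cite{Sturm}, by
Cz\'edli and Lenkehegyi~\cite{CL}, and by K\"ortesi, Radeleczki and
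Szil\'agyi~\cite{KRS}; see the survey by
Williams~\cite[Definition~4.5 and Proposition~4.7]{Williams}. Our proof of (A)
follows this principle. The general criterion concerns a transitive closure
and cycles through arbitrary classes. To deduce (A) from it, one must still
identify $\lth$ with that closure and remove the unselected classes from a
cycle.

The only proofs of (A) and (B) themselves that we know are those
in~\cite{KS}. There, transitivity of $\lth$ is checked in four cases
(Lemma~5.10), and a failure of antisymmetry is analyzed in four more
(Theorem~5.15). The proof of (B) uses a description of nested intervals by
four auxiliary elements (Corollary~5.24). It divides $L$ into four regions and
goes through the positions of two elements in these regions, until only one
critical position is left.

Several observations that we use also occur in~\cite{KS}. Reading $\lth$ as a
transitive closure is Lemma~5.11, and passing through a singleton is one
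subcase of Lemma~5.10. The disjointness argument behind our
formula~\eqref{eq:arrow} appears in the proof of Lemma~5.17. Our
formula~\eqref{eq:one} appears in the proof of Lemma~5.37, where it relates
the factor set to a formal context after (B) has been established. We make
this formula the starting point for (B).

\section{Interval Factorization}
\label{sec:main}

\subsection{Interval Relations and Walks}

For intervals $X$ and $Y$ of an ordered set, write
\[
X\to Y\quad:\Longleftrightarrow\quad
X\cap Y=\emptyset\ \text{ and }\ X_\bot\le Y_\top .
\]
If $X$ and $Y$ are disjoint, each of the conditions $X\to Y$,
$X_\bot\in Y^{\downarrow}$ and $Y_\top\in X^{\uparrow}$ says that
$X_\bot\le Y_\top$. If $X=Y$, all three are false. So a Penrose crown is a
cycle $T_1\to\dots\to T_l\to T_1$ of pairwise disjoint intervals, and
Definition~\ref{def:relation} reads
\begin{equation}
\label{eq:walk}
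X\lth Y\iff X=Y\ \text{ or }\ X\to T_1\to\dots\to T_l\to Y
\ \text{ with $l\ge0$ and all $T_j$ selected.}
\end{equation}
A \emph{walk} is a sequence of one or more consecutive arrows. It is
\emph{closed} if it ends where it starts.

\subsection{Order-preserving Interval Relations}

\begin{theorem}
\label{thm:order}
Let $L$ be an ordered set and $\theta=\theta_{S_1,\dots,S_k}$ an interval
relation on $L$. Then $\theta$ is order-preserving if and only if no Penrose
crown consists of selected intervals.
\end{theorem}

\begin{proof}
An unselected class is a singleton $\{z\}$, and it can be bypassed: for all
classes $X$ and $Y$,
\begin{equation}
\label{eq:bypass}
X\to\{z\}\to Y\quad\Longrightarrow\quad X\to Y .
\end{equation}
Indeed, $X_\bot\le z\le Y_\top$, and $X=Y$ would force $z\in X$.

The relation $\lth$ is reflexive. It is also transitive: concatenate two walks
as in~\eqref{eq:walk}, and bypass the junction if it is unselected.

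If $\lth$ is not antisymmetric, there is a closed walk of classes. A shortest
one visits no class twice, and by~\eqref{eq:bypass} it visits only selected
classes. Since $X\to X$ never holds, it is a Penrose crown. Conversely, a
Penrose crown $T_1,\dots,T_l$ of selected intervals gives
$T_1\lth T_2\lth T_1$ with $T_1\ne T_2$.
\end{proof}

\subsection{Lattice-generating Interval Relations}

We now turn to a single interval of a lattice, and first express purity in
terms of suprema.

\begin{lemma}
\label{lem:pure}
An interval $S=[u,v]$ of a lattice is pure if and only if $x\vee y$ and
$u\vee y$ are comparable whenever $x\le v$ and $y\not\le v$.
\end{lemma}

\begin{proof}
Two intervals $X$ and $Y$ of a lattice intersect exactly when
$X_\bot\le Y_\top$ and $Y_\bot\le X_\top$, in which case both contain
$X_\bot\vee Y_\bot$. Hence
\begin{equation}
\label{eq:arrow}
X\to Y\iff X_\bot\le Y_\top\ \text{ and }\ Y_\bot\not\le X_\top .
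\end{equation}
So intervals $[y,a]$ and $[x,b]$ give a Penrose crown
$S\to[y,a]\to[x,b]\to S$ exactly when
\[
u\le a,\quad y\le b,\quad x\le v
\qquad\text{and}\qquad
y\not\le v,\quad x\not\le a,\quad u\not\le b .
\]
If these six conditions hold, then $u\vee y\le a$ and $x\vee y\le b$. Thus
$x\not\le u\vee y$ and $u\not\le x\vee y$, and the two suprema are
incomparable. Conversely, if $x\le v$, $y\not\le v$ and the two suprema are
incomparable, the six conditions hold with $a=u\vee y$ and $b=x\vee y$.
\end{proof}

\begin{theorem}
\label{thm:lattice}
Let $L$ be a lattice and $S=[u,v]$ an interval of $L$. Then $\theta=\theta_S$
is lattice-generating if and only if $S$ is pure.
\end{theorem}

\begin{proof}
Only one interval is selected, so $\lth$ is an order by
Theorem~\ref{thm:order}. By~\eqref{eq:walk}, $X\lth Z$ means that $X=Z$,
$X\to Z$ or $X\to S\to Z$. In terms of elements,
\begin{equation}
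\label{eq:one}
\cl{x}\lth\cl{z}\iff x\le z\ \text{ or }\ (x\le v\text{ and }u\le z).
\end{equation}
For $x,z\notin S$ this is a literal translation. For $x\in S$ both sides say
$u\le z$, and for $z\in S$ both sides say $x\le v$.

Given $x,y\in L$, we read off from~\eqref{eq:one} the set
\[
B=\{z\in L\mid \cl{x}\lth\cl{z}\text{ and }\cl{y}\lth\cl{z}\}.
\]
If both of $x,y$ are $\le v$, then $B=\up(x\vee y)\cup\up u$; if neither is,
then $B=\up(x\vee y)$. Either way $B=\{z\mid\cl{x\vee y}\lth\cl{z}\}$, so
$\cl{x\vee y}$ is the supremum of $\cl{x}$ and $\cl{y}$.

Up to symmetry, this leaves $x\le v$ and $y\not\le v$. Now $z\in B$ means that
$y\le z$ and that $x\le z$ or $u\le z$. Therefore
\begin{equation}
\label{eq:filters}
B=\up(x\vee y)\ \cup\ \up(u\vee y).
\end{equation}
No element of $B$ is $\le v$, so by~\eqref{eq:one} the map $z\mapsto\cl{z}$ is
an order embedding on $B$. Hence $\cl{x}$ and $\cl{y}$ have a supremum if and
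only if $(B,\le)$ has a least element. By~\eqref{eq:filters}, this happens if
and only if $x\vee y$ and $u\vee y$ are comparable.

By Lemma~\ref{lem:pure}, all pairs in $L/\theta$ thus have suprema if and only
if $S$ is pure. Reversing the order of $L$ reverses all arrows, so it reverses
$\lth$ and preserves purity. The same equivalence therefore holds for infima.
\end{proof}

The proof also identifies the suprema. The formula for infima is dual.

\begin{corollary}
\label{cor:join}
Let $S=[u,v]$ be a pure interval of a lattice $L$ and $\theta=\theta_S$. Then
\[
\cl{x}\vee\cl{y}=
\begin{cases}
\cl{x\vee y} & \text{if both or neither of $x,y$ are $\le v$,}\\
\cl{\min\{x\vee y,\,u\vee y\}} & \text{if $x\le v$ and $y\not\le v$.}
\end{cases}
\]
\end{corollary}

\begin{example}
Let $L$ be the lattice of subsets of $\{1,2,3\}$, written without braces, and
let $S=[1,12]$. For $x=2$ and $y=3$, the suprema $x\vee y=23$ and $u\vee y=13$
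are incomparable. By~\eqref{eq:filters}, their classes are the two minimal
upper bounds of $\cl{x}$ and $\cl{y}$ in $L/\theta_S$. The proof of
Lemma~\ref{lem:pure} turns the same elements into the Penrose crown
$[1,12]\to[3,13]\to[2,23]\to[1,12]$. In contrast, $[\emptyset,12]$ is pure,
because there $u\vee y=y\le x\vee y$ for all $x$ and $y$.
\end{example}

\section{Discussion and Conclusion}
\label{sec:discussion}

For the order criterion, the underlying idea remains the classical one of
excluding cycles. The simplification is that the single
rule~\eqref{eq:bypass} both proves transitivity and confines a shortest cycle
to the selected intervals. It replaces the two fourfold case distinctions
of~\cite{KS}, and no general theory of factor orders is required.

For the lattice criterion, the argument itself changes. In place of four
regions, we only ask whether an element is $\le v$. The union of filters
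in~\eqref{eq:filters} then decides whether a given pair has a supremum, so
necessity and sufficiency come from the same computation. We never choose
minimal upper bounds, which is why finiteness is not needed.

As in~\cite{KS}, the lattice criterion concerns one interval. The examples
in~\cite[Section~5.3]{KS} show that, for several intervals, the purity of each
is neither necessary nor sufficient for the factor set to be a lattice.

\end{document}
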